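# Chasing Convex Bodies and Functions with Mostly Wrong Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex function chasing with black-box advice that is corrupted round by round. In each round, with probability at least $p$, the advice is the decision of an unknown reference policy. Otherwise it is arbitrary, and the decision-maker is never told which case occurred. Existing consistency guarantees compare against the advice as delivered, and so say nothing here. We show that any $p>0$ suffices to compete with the reference itself, with no dependence on dimension, horizon or diameter, and we determine the optimal ratio. In a Hilbert space of dimension $d\le\infty$ it is $1+\Theta(\sqrt{1-p}\,\min\{d,1/p\})$. In every normed space it is $1+O(\sqrt{1-p}/p^2)$, and this is tight in $\ell^1$. The latter bound extends, again tightly, to randomized metrical task systems on arbitrary metric spaces. Worst-case robustness can be added at the price of a constant factor.

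## 1 Introduction

In convex function chasing (CFC), a player moves through a normed space $X$. In round $t$ it sees a convex hitting cost $f_t$, chooses a point $x_t$, and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. In convex body chasing (CBC), introduced by Friedman and Linial (1993), each $f_t$ is zero on a convex set and infinite elsewhere.

Without further information these problems are hard in high dimension. The optimal competitive ratio is $\Theta(d)$ for every norm on $\mathbb R^d$ (Sellke, 2020; Christianson, 2026). Christianson, Handina and Wierman (2022) therefore gave the player black-box advice, such as the decisions of a learned policy. Their algorithms are *consistent*, paying a bounded multiple of the cost of the advice. They are also *robust*, keeping a worst-case competitive ratio whatever the advice does.

Consistency helps only if the advice is cheap over the whole instance. A learned policy may instead do well in some rounds and fail badly in others, with no sign of which are which. A single failure can make the cost of the advice arbitrarily large. Only the robustness bound then remains, and the dimension is back.

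This leads to the question we address: *can an algorithm match the performance that a black box would have had without its failures, even when it fails in most rounds?*

### 1.1 Contributions

We answer this question affirmatively, with tight bounds. We call advice *$p$-reliable* if in each round, conditionally on the past, it agrees with a reference trajectory with probability at least $p$. The reference may be the offline optimum, an uncorrupted learned policy, or any other trajectory. Table 1 gives the best ratio between the player's expected cost and the cost of the reference.

| Setting | Without advice | With $p$-reliable advice |
|---|---|---|
| Euclidean $\mathbb R^d$ | $\Theta(d)$ | $1+\Theta(\sqrt{1-p}\,\min\{d,1/p\})$ |
| Infinite-dimensional Hilbert space | $\infty$ | $1+\Theta(\sqrt{1-p}/p)$ |
| Worst normed space (for example $\ell^1$) | $\infty$ | $1+\Theta(\sqrt{1-p}/p^2)$ |
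| Randomized task systems, worst metric | $\infty$ | $1+\Theta(\sqrt{1-p}/p^2)$ |

*Table 1: Optimal ratios. The last column is Theorem 10 and Corollary 12.*

First, we treat advice that is almost always right. A memoryless algorithm attains the optimal ratio $1+\Theta(\sqrt{1-p})$ (Proposition 3 and Theorem 4).

Second, we treat every $p>0$. Our main result is a deterministic algorithm, Sift, with ratio $O(1/p)$ in Hilbert space and $O(1/p^2)$ in any normed space (Theorem 9). Thus advice that is adversarial in 99% of rounds still gives a constant ratio in infinite dimension.

The difficulty is that the corruptions can imitate about $1/p$ plausible trajectories at once, so the reference cannot be identified. A long instance also contains long stretches with no correct advice, and one such stretch can lead the player arbitrarily far astray. Sift extracts short lists of candidates from the advice and uses a rent-or-buy rule to decide when a list may be trusted. The lower bounds for small $p$ are short reductions to known constructions.

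### 1.2 Related work

#### 1.2.1 Chasing bodies, functions and small sets

Argue et al. (2021) and Sellke (2020) obtained $O(d)$-competitive algorithms, and Christianson (2026) proved the matching lower bound. Argue, Gupta and Guruganesh (2020) chase $k$-dimensional Euclidean bodies with ratio $O(k)$ by rotating consecutive requests into a fixed space.

Chasing $k$-point sets in a metric space is equivalent to layered graph traversal (Fiat et al., 1998). Burley (1996) gave an $O(k2^k)$ bound for the generalized work function algorithm. Bubeck, Coester and Rabani (2022, 2023) showed that the randomized ratio is $\Theta(k^2)$.

We use ideas from each of these lines. Theorem 7 combines Sellke's functional Steiner point with the rotation argument and with depth-dependent edge weights like those of Bubeck et al. (2022). The potential behind Lemma 8 is modeled on analyses of the generalized work function algorithm (Burley, 1996; Sitters, 2014).

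#### 1.2.2 Online algorithms with unreliable advice

Consistency and robustness originate with Lykouris and Vassilvitskii (2018). Antoniadis et al. (2020), Christianson et al. (2022), Rutten et al. (2022), and Christianson, Shen and Wierman (2023) developed them for chasing and for metrical task systems (MTS). Their consistency bounds depend on the total cost or total error of the advice, and both are uncontrolled in our model.

Our model is that of Gupta, Panigrahi, Subercaseaux and Sun (2022), with independence relaxed to a conditional probability bound. They studied caching and covering problems. Emek et al. (2023) studied a related model for paging, uniform MTS and set cover. To our knowledge, no bound independent of both the space and the horizon was known in this model for CFC or general MTS.

Closest in technique, Antoniadis et al. (2023) obtain ratio $\Theta(k^2)$ against the best trajectory switching among $k$ predictors. That trajectory must appear among the predictions in every round. Sadek and Eliáš (2024) allow infrequent predictions, but charge the error of every prediction received. Reducing mostly corrupted data to a short list is the theme of list-decodable learning (Charikar, Steinhardt and Valiant, 2017).

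### 1.3 Notation

$X$ is a nonzero real normed space of any dimension, and $B(x,r)$ is a closed ball. For a finitely supported distribution $\mu$, we write $\bar\mu$ for its mean. Constants in asymptotic notation are universal.

## 2 Preliminaries

An instance consists of a start $x_0\in X$ and convex lower semicontinuous functions $f_1,\dots,f_T:X\to[0,\infty]$, each finite somewhere. The horizon $T$ is unknown. A trajectory $x_1,\dots,x_T$ has cost
$$\sum_{t=1}^T \big(f_t(x_t)+\|x_t-x_{t-1}\|\big).$$
We write $\mathrm C_{\rm Alg}$ for the cost of an algorithm. A *reference* is any trajectory $o_1,\dots,o_T$ of finite cost $\mathrm C_{\rm Ref}$, with $o_0=x_0$.

### 2.1 Reliable advice

The instance and the reference are fixed in advance. In round $t$ the algorithm sees $f_t$ and a point $a_t$, and then chooses $x_t$.

**Definition 1.** A random sequence $a_1,\dots,a_T$ is **$p$-reliable** for the reference if, for every $t$,
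$$\Pr[a_t=o_t\mid a_1,\dots,a_{t-1}]\ge p\quad\text{almost surely.}$$

The corruptions may depend on the whole instance, on the reference, and on all earlier advice. We assume that the advice takes countably many values, solely to avoid questions of measurability. Merely promising that a fraction $p$ of the rounds is correct would be useless, since these could all be rounds with $f_t=0$.

### 2.2 Consistency and robustness

**Definition 2.** An algorithm is **$c$-consistent at reliability $p$** if $\mathbb E\,\mathrm C_{\rm Alg}\le c\,\mathrm C_{\rm Ref}$ for every instance, every reference, and all $p$-reliable advice. We let $\rho_X(p)$ be the infimum of such $c$ over algorithms, possibly randomized, that know $p$. An algorithm is **$r$-robust** if it pays at most $r$ times the offline optimum for every advice sequence.

At $p=1$ this is the usual notion of consistency.

## 3 Warmup: Mostly Correct Advice, and Limits on All Algorithms

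When errors are rare, it suffices to bound the damage that one error can do. Algorithm 1 moves toward the advice, but spends only a fixed multiple of the cost that the round forces on it anyway.

> **Algorithm 1: Throttle$(M)$.** In round $t$:
>
> 1. Let $\xi_t=\inf_y\{f_t(y)+\|y-x_{t-1}\|\}$, and choose $y_t$ with value at most $2\xi_t$.
> 2. Let $D_t=f_t(a_t)+\|a_t-x_{t-1}\|$.
> 3. Let $\theta_t=1$ if $D_t\le M\xi_t$, and $\theta_t=M\xi_t/D_t$ otherwise.
> 4. Play $x_t=(1-\theta_t)y_t+\theta_ta_t$.

If $\xi_t=0$, lower semicontinuity allows $y_t=x_{t-1}$.

**Proposition 3.** *Let $27/28\le p<1$ and $\epsilon=\sqrt{27(1-p)/p}$. In every normed space, Throttle$(7/\epsilon)$ is $(1+\epsilon)$-consistent at reliability $p$.*

The square root cannot be improved, and the ratio must grow as $p$ falls.

**Theorem 4.** *The following hold even for randomized algorithms.*

1. *In every normed space, $\rho_X(p)\ge1+\frac14\sqrt{1-p}$.*
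2. *In a Hilbert space of dimension $d\le\infty$, $\rho_X(p)=\Omega(\min\{d,1/p\})$.*
3. *$\rho_{\ell^1}(p)=\Omega(1/p^2)$.*

*Parts 2 and 3 hold already for CBC.*

Both results are proved in Appendix A. The analysis of Throttle needs the correct rounds to outweigh the corrupted ones, so small $p$ requires a different approach.

## 4 Beyond a Correct Majority: Optimal Consistency at Every Reliability

### 4.1 From advice to short lists

We divide time into blocks of $n$ rounds. Within a block, the correct advice forms a cluster whose radius is at most the reference's cost in that block. A standard greedy selection locates every large cluster without knowing its radius.

**Lemma 5 (Shortlist).** *From $n=km$ points one can select a nonempty list $S$ of at most $k$ points with the following property. If a ball $B(z,c)$ contains at least $m$ of the $n$ points, counted with multiplicity, then $\operatorname{dist}(z,S)\le5c$.*

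We also need to serve one block without advice. Let $r_t(s)$ be the infimal offline cost of the first $t$ rounds of a block, starting from $s$.

**Lemma 6 (Local).** *There is an online algorithm Local whose decisions $y_t(s)$ and cumulative costs $b_t(s)$, when it starts at $s$, satisfy for $t\le n$*
$$\|y_t(s)-s\|\le2r_t(s),\qquad b_t(s)\le\beta\,r_t(s).$$
*Here $\beta=28\sqrt n$ in Hilbert space, and $\beta=4n$ in any normed space.*

We prove both lemmas in Appendix B.

### 4.2 ListChase: competing with trusted lists

Suppose the input arrives in *episodes*. Episode $i$ announces a list $S_i$ of at most $k$ points and then reveals at most $n$ hitting costs online. Let $F_i(s)$ be the infimal offline cost of the episode from $s$. This is a 1-Lipschitz function of $s$. With $s_0=x_0$, define the benchmark
$$\Lambda=\min_{s_i\in S_i}\ \sum_i\big(\|s_i-s_{i-1}\|+F_i(s_i)\big).$$

**Theorem 7.** *There is a deterministic online algorithm ListChase with cost at most $\kappa\Lambda$, where $\kappa=24k+4\beta$ in Hilbert space and $\kappa=32k^2+4\beta$ in any normed space.*

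ListChase runs Local from every list point and averages the resulting decisions. The weights are the probabilities of leading under randomly perturbed scores. The important feature is that the losses from the list and from Local *add*. Composing known guarantees would multiply them, which would not give tight bounds. The proof, in Appendix C, also yields a short derivation of the $O(k^2)$ bound of Bubeck et al. (2022).

### 4.3 Sift: deciding when to trust a list

A list computed from one block misses the reference with small probability. Over a long horizon this happens repeatedly, and the damage from a miss is not bounded by the reference's cost. We therefore cannot pass every list to ListChase.

Sift assigns each list a price. It serves the block without advice ("rents") until its spending reaches a fraction $3^{-k}$ of that price, and only then trusts the list ("buys"). Prices come from a work function $W_j$, which measures the cost of passing through the lists when list $i$ may be skipped for a fine $\pi_i$. Below, $F_j(s)$ is the infimal offline cost of block $j$ from $s$.

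> **Algorithm 2: Sift$(p)$.** Set $k=\lceil2/p\rceil$, $m=50k$, $n=km$, $S_1=\{x_0\}$ and $W_0(x)=\|x-x_0\|$. For each block $j=1,2,\dots$ of $n$ rounds:
>
> 1. **Price.** Let
> $$P_j=\sup_x\Big\{\min_{s\in S_j}\big[W_{j-1}(s)+\tfrac13\|s-x\|\big]-W_{j-1}(x)\Big\}.$$
> 2. **Rent.** Start Local at the current position. Play its decisions while its cost in this block, including the current round, is below $3^{-k}P_j$.
> 3. **Buy.** If that condition fails in some round, give ListChase the episode consisting of $S_j$ and block $j$. Simulate it from the start of the block, and play its decisions from the current round to the end of the block.
> 4. **Update.** Let $\xi_j$ be the cost that the run of Local in step 2 has, or would have had, on the whole block. Set $\pi_j=\min\{P_j,3^k\xi_j\}$ and
> $$W'_j(x)=\min\Big\{W_{j-1}(x)+\pi_j,\ \min_{s\in S_j}\big[W_{j-1}(s)+\|s-x\|\big]\Big\},$$
> $$W_j(x)=\min_{y\in S_1\cup\dots\cup S_j}\big[W'_j(y)+F_j(y)+\|y-x\|\big].$$
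> 5. **Shortlist.** Obtain $S_{j+1}$ by applying Lemma 5 to the advice of block $j$.

All these functions are 1-Lipschitz, and $W_{j-1}\le W_j'\le W_j$. The price is finite because $W_{j-1}\ge W_0$. It is nonnegative, as one sees by taking $x$ to minimize $W_{j-1}$ on $S_j$. The last block may be incomplete, in which case step 5 is omitted.

**Lemma 8.** *For every advice sequence, after $J$ blocks:*

1. *the total cost of the rented rounds is at most $\min W_J$;*
2. *the benchmark of the bought episodes satisfies $\Lambda\le6\min W_J$.*

The reference is fined only when a list misses it. The fine is at most $3^k\xi_j$, and $\xi_j$ is determined before the advice that produces $S_j$ is drawn. It is therefore enough for the probability of a miss to be exponentially small in $k$, however long the instance is.

Blocks of length $n=\Theta(k^2)$ achieve this. At that length, $\beta=O(k)$ in Hilbert space and $\beta=O(k^2)$ in general, which is exactly what Theorem 7 can absorb. This gives our main result, which also allows the correct advice to be approximate.

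**Theorem 9.** *Let $\delta_1,\dots,\delta_T\ge0$ be fixed numbers, unknown to the algorithm, such that*
$$\Pr\big[\|a_t-o_t\|\le\delta_t\mid a_1,\dots,a_{t-1}\big]\ge p\quad\text{for all }t.$$
*Then*
$$\mathbb E\,\mathrm C_{\rm Sift}\le R\Big(\mathrm C_{\rm Ref}+\sum_t\delta_t\Big),$$
*where $R=O(1/p)$ in every Hilbert space and $R=O(1/p^2)$ in every normed space.*

Lemma 8 and Theorem 9 are proved in Appendix D.

### 4.4 Optimal ratios, robustness, and task systems

Together, the preceding results give the bounds of Table 1. The proofs for this subsection are in Appendix E.

**Theorem 10.** *Let $0<p\le1$. In a Hilbert space of dimension $d\le\infty$,*
$$\rho_X(p)-1=\Theta\big(\sqrt{1-p}\,\min\{d,1/p\}\big).$$
*In every normed space $\rho_X(p)-1=O(\sqrt{1-p}/p^2)$, and this is tight for $X=\ell^1$.*

If the reliability assumption is itself in doubt, Sift can serve as the advice for the meta-algorithm of Christianson et al. (2022).

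**Corollary 11.** *Given a deterministic $C$-competitive algorithm for CFC or a subclass, there is an $O(C)$-robust algorithm for that class that satisfies the bounds of Theorem 9.*

Finally, randomization can replace convexity. In an MTS the player moves in a metric space, and the nonnegative hitting costs are only required to be lower semicontinuous.

**Corollary 12.** *Every MTS has a randomized algorithm that is $\big(1+O(\sqrt{1-p}/p^2)\big)$-consistent at reliability $p$. This is tight in the worst case over metric spaces.*

## 5 Conclusion

Advice that is right with any fixed positive probability removes the dependence on dimension from convex function chasing. In Hilbert space, $1/p$ takes the place of the dimension. In general spaces the cost is $1/p^2$.

Several questions remain. Sift has large constants and uses exact integrals in $O(1/p)$ dimensions, and we make no claim about its running time. It needs a lower bound on $p$. Its analysis also uses that the instance is fixed in advance, and we do not know whether the same ratios hold when the hitting costs react to past advice. Finally, the optimal dependence on $p$ in $\ell^q$ is open for $1<q<\infty$, $q\ne2$.

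## References

- A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML, 2020.
- A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. ICML, 2023.
- C. J. Argue, A. Gupta, G. Guruganesh. Dimension-free bounds for chasing convex functions. COLT, 2020.
- C. J. Argue, A. Gupta, Z. Tang, G. Guruganesh. Chasing convex bodies with linear competitive ratio. J. ACM, 2021.
- S. Bubeck, C. Coester, Y. Rabani. Shortest paths without a map, but with an entropic regularizer. FOCS, 2022.
- S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! STOC, 2023.
- W. R. Burley. Traversing layered graphs using the work function algorithm. J. Algorithms, 1996.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
- N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
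- N. Christianson, T. Handina, A. Wierman. Chasing convex bodies and functions with black-box advice. COLT, 2022.
- N. Christianson, J. Shen, A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. AISTATS, 2023.
- Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online algorithms with randomly infused advice. ESA, 2023.
- A. Fiat, D. Foster, H. Karloff, Y. Rabani, Y. Ravid, S. Vishwanathan. Competitive algorithms for layered graph traversal. SIAM J. Comput., 1998.
- J. Friedman, N. Linial. On convex body chasing. Discrete Comput. Geom., 1993.
- A. Gupta, D. Panigrahi, B. Subercaseaux, K. Sun. Augmenting online algorithms with $\varepsilon$-accurate predictions. NeurIPS, 2022.
- T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.
- D. Rutten, N. Christianson, D. Mukherjee, A. Wierman. Smoothed online optimization with unreliable predictions. arXiv:2202.03519, 2022.
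- K. A. Sadek, M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. ICLR, 2024.
- M. Sellke. Chasing convex bodies optimally. SODA, 2020.
- R. Sitters. The generalized work function algorithm is competitive for the generalized 2-server problem. SIAM J. Comput., 2014.

## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 3

Note that $\epsilon\le1$, and write $\xi,D,\theta$ for $\xi_t,D_t,\theta_t$. By convexity, the cost $\gamma_t$ of round $t$ satisfies
$$\gamma_t\le2(1-\theta)\xi+\theta D\le(M+2)\xi,$$
with the convention $0\cdot\infty=0$. By induction, these costs are bounded by constants that do not depend on the advice. Define
$$Z_t=\gamma_t+(1+\epsilon)\big(\|x_t-o_t\|-\|x_{t-1}-o_t\|-f_t(o_t)\big).$$
Whatever the advice, $Z_t\le3\gamma_t\le27\xi/\epsilon$.

Suppose that $a_t=o_t$. Then $\|x_t-o_t\|\le(1-\theta)(\|x_{t-1}-o_t\|+2\xi)$, so the expression multiplying $1+\epsilon$ is at most $2(1-\theta)\xi-\theta D$. Hence
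$$Z_t\le6(1-\theta)\xi-\epsilon\theta D\le-\epsilon\xi.$$
The last step uses $D\ge\xi$ when $\theta=1$, and $\epsilon\theta D=7\xi$ when $\theta<1$.

Since $\xi_t$ is determined by earlier advice,
$$\mathbb E[Z_t\mid a_1,\dots,a_{t-1}]\le\xi\big(-p\epsilon+27(1-p)/\epsilon\big)=0.$$
Finally, $\|x_{t-1}-o_t\|\le\|x_{t-1}-o_{t-1}\|+\|o_t-o_{t-1}\|$. Summing over $t$ gives $\mathrm C_{\rm Throttle}\le\sum_tZ_t+(1+\epsilon)\mathrm C_{\rm Ref}$. ∎

### A.2 Proof of Theorem 4

**Part 1.** Let $x_0=0$. Choose a unit vector $u$ and a norm-one functional $\varphi$ with $\varphi(u)=1$. The case $p=1$ is trivial, so put $q=1-p>0$, $M=2/\sqrt q$, and
$$f_1(x)=\max\{0,1-\varphi(x)/M\}.$$
Consider two instances.

- Instance A has only this round, and $o_1=0$, so $\mathrm C_{\rm Ref}=1$. The advice is $0$ with probability $p$ and $Mu$ otherwise.
- Instance B continues with $f_2(x)=\|x-Mu\|$. Both the reference and the advice equal $Mu$ throughout, so $\mathrm C_{\rm Ref}=M$.

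Let $z$ be the expectation of $\varphi(x_1)$ given $a_1=Mu$. On B the algorithm pays at least $M+f_1(x_1)$. If $z\le M/2$, its ratio there is at least $1+1/(2M)=1+\sqrt q/4$.

On A, a decision $x$ costs at least $1$, and also at least $1+(1-1/M)\varphi(x)$. If $z>M/2$, the ratio there is at least $1+q(M-1)/2\ge1+\sqrt q/2$.

**Parts 2 and 3.** We use the following constructions.

**Theorem 13** (Bubeck et al., 2023, Section 3; Christianson, 2026, Sections 2–4). *There is $c>0$ such that for every $r\ge1$ there are a finite metric space with a starting point, a number $L>0$, and a random finite sequence of sets $V_t$ of size at most $r+1$, with these properties.*

*(a) For every realization, the shortest path visiting the sets in order has length $L$. Every randomized online algorithm that picks a point of each $V_t$ has expected movement at least $cr^2L$.*

*(b) There is a $\sqrt{2r+1}$-Lipschitz map of the space into Euclidean $\mathbb R^{2r+1}$ such that every online algorithm that sees the $V_t$, and picks points in the convex hulls of their images, has expected movement at least $cr\sqrt{2r+1}\,L$.*

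Suppose $r+1\le1/p$. Take the shortest path, or its image, as the reference. Let the advice be an independent uniform point of $V_t$, or its image. This advice is $p$-reliable for every realization. It can also be generated by an online algorithm that has no advice, so the lower bounds of Theorem 13 still apply.

For part 2, use (b) with $r=\min\{\lfloor1/p\rfloor-1,\lfloor(d-1)/2\rfloor\}$. If $r<1$, the claim follows from $\rho_X(p)\ge1$.

For part 3, let $r=\lfloor1/p\rfloor-1$, where again we may assume $r\ge1$. Give each point of $V_t$ a parent in $V_{t-1}$ on a shortest path to it through the earlier sets, with $V_0$ the starting point. This builds a weighted tree online.

Give each edge its own coordinate of $\ell^1$, and map each node to the vector of edge lengths on its path from the root. The reference still has length $L$. The $\ell^1$ distance between two convex combinations of nodes is their transport distance in the tree, which is at least their transport distance in the original metric. Coupling consecutive distributions optimally therefore turns an algorithm for the convex hulls into a randomized algorithm for the sets, with no greater expected movement. Now apply (a). ∎

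## Appendix B: Shortlists and local algorithms

### B.1 Proof of Lemma 5

For each point $a_i$, let $\tau_i$ be the least radius for which $I_i=\{l:\|a_l-a_i\|\le\tau_i\}$ has at least $m$ elements. Scan the indices in increasing order of $\tau_i$. Keep $a_i$ if $I_i$ is disjoint from the index sets of the points already kept. At most $n/m=k$ points are kept.

Suppose $B(z,c)$ contains $m$ points, and let $a_i$ be one of them. Then $\tau_i\le2c$. Some kept point $a_l$, possibly $a_i$ itself, has $\tau_l\le\tau_i$ and $I_l\cap I_i\ne\emptyset$. Thus $\|a_l-z\|\le\tau_l+\tau_i+c\le5c$. ∎

### B.2 Proof of Lemma 6

The sequence $r_t=r_t(s)$ is nondecreasing. While $r_t=0$, lower semicontinuity gives $f_t(s)=0$, and Local stays at $s$. Assume now that $r_t>0$.

**Normed spaces.** Choose $y_t$ with $f_t(y_t)+\|y_t-s\|\le2r_t$. Round $t$ then costs at most $4r_t$, so $\beta=4n$ suffices.

**Hilbert spaces.** Let $R_t$ be the integer power of two with $r_t<R_t\le2r_t$. Take the proximal step
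$$y_t=\arg\min_{y\in B(s,R_t)}\Big\{f_t(y)+\frac{\|y-y_{t-1}\|^2}{2R_t}\Big\}.$$
Consider a phase in which $R_t=R$. Choose a trajectory $u$ from $s$ whose cost through the end of the phase is at most $R$. It stays in $B(s,R)$. By strong convexity,
$$f_t(y_t)+\frac{\|y_t-y_{t-1}\|^2}{2R}\le f_t(u_t)+\frac{\|u_t-y_{t-1}\|^2-\|u_t-y_t\|^2}{2R}.$$
All these points lie in $B(s,R)$, so
$$\|u_t-y_{t-1}\|^2\le\|u_{t-1}-y_{t-1}\|^2+4R\|u_t-u_{t-1}\|.$$
Summing over the phase gives
$$\sum_t f_t(y_t)+\frac1{2R}\sum_t\|y_t-y_{t-1}\|^2\le4R.$$
By Cauchy–Schwarz, the phase costs at most $(4+\sqrt{8n})R\le7\sqrt n\,R$. Summing over phases gives $b_t(s)\le14\sqrt n\,R_t\le28\sqrt n\,r_t$. ∎

## Appendix C: Proof of Theorem 7

Put $S_0=\{x_0\}$, $F_0=0$ and $A(x_0)=0$. We regard points in different lists as different nodes. When $S_i$ arrives, define for $s\in S_i$
$$A(s)=\min_{s'\in S_{i-1}}\big[A(s')+F_{i-1}(s')+\|s-s'\|\big],$$
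and let the parent $\operatorname{par}(s)$ be a minimizer. This defines a tree rooted at $x_0$.

Write $A(s)=\operatorname{len}(s)+H(s)$, where $\operatorname{len}(s)$ is the length of the path from the root to $s$, and $H(s)$ is the sum of the $F$ terms. If $I$ is the last episode, then $\Lambda=\min_{s\in S_I}[A(s)+F_I(s)]$.

### C.1 Geometric lemmas

The first lemma is the mechanism behind the functional Steiner point of Sellke (2020).

**Lemma 14.** *Let $\Omega$ be the unit ball of a norm on $\mathbb R^h$, with dual norm $|\cdot|$. Let $0=\phi_0\le\phi_1\le\dots\le M$ be Lipschitz functions on $\Omega$. With expectations uniform on $\Omega$,*
$$\sum_l|\mathbb E\nabla\phi_l-\mathbb E\nabla\phi_{l-1}|\le hM.$$

*Proof.* Let $\nu$ be the Euclidean unit outer normal of $\partial\Omega$. By the divergence theorem,
$$\Big|\int_\Omega\nabla(\phi_l-\phi_{l-1})\Big|\le\int_{\partial\Omega}(\phi_l-\phi_{l-1})\,|\nu|.$$
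At a boundary point $z$ we have $|\nu(z)|=\langle\nu(z),z\rangle$, so $\int_{\partial\Omega}|\nu|=h\operatorname{vol}(\Omega)$. Sum over $l$. ∎

Next we perturb the path lengths using only $O(k)$ parameters in total. For a distribution $\mu$ on nodes, write $\ell_\mu=\sum_s\mu(s)\ell_s$.

**Lemma 15.** *Let $(N,D)=(2k,2)$ in Hilbert space, and $(N,D)=(3k,2k)$ in general. There is a norm on $\mathbb R^N$, with unit ball $U$ and dual norm $|\cdot|$, for which affine functions $\ell_s:U\to\mathbb R$ can be assigned online to the nodes so that $\ell_{x_0}=0$ and the following hold.*

*(a) $\ell_{\operatorname{par}(s)}+\|s-\operatorname{par}(s)\|\le\ell_s\le3\operatorname{len}(s)$ on $U$.*

*(b) If $\mu,\mu'$ are distributions on the same list, then $\|\bar\mu-\bar\mu'\|\le D|\nabla\ell_\mu-\nabla\ell_{\mu'}|$.*

*(c) If $\mu'$ is a distribution on $S_i$ and $\mu$ is a distribution on $\operatorname{par}(S_i)$, then*
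$$\|\bar\mu-\bar\mu'\|\le D|\nabla\ell_\mu-\nabla\ell_{\mu'}|+2\,\mathbb E_{s\sim\mu'}\|s-\operatorname{par}(s)\|.$$

*Proof in Hilbert space.* We construct a map $\iota$ from nodes to Euclidean $\mathbb R^{2k}$, with $\iota(x_0)=0$, that preserves distances on each $S_{i-1}\cup S_i$. This set has at most $2k$ points, so it has an isometric copy in $\mathbb R^{2k}$. A rigid motion makes the copy agree with the values already chosen on $S_{i-1}$.

Let $U$ be the Euclidean ball, and put $\ell_s(g)=2\operatorname{len}(s)+\langle g,\iota(s)\rangle$. Part (a) follows from $\|\iota(s)-\iota(\operatorname{par}(s))\|=\|s-\operatorname{par}(s)\|$. Parts (b) and (c) hold because, in Hilbert space, pairwise distances determine the distances between convex combinations.

*Proof in a normed space.* Let $U=[-1,1]^{3k}$, so that $|\cdot|$ is the $\ell^1$ norm. Let $T_i$ be the union of the paths from the root to $S_i$.

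Call an edge of $T_i$ a *head* if its upper endpoint is the root or has at least two children in $T_i$. There are at most $2k-1$ heads, and at most $k$ on any path from the root. A head and the non-head edges that directly follow it form a *segment*. All edges of a segment have the same leaves below them.

In passing from $T_{i-1}$ to $T_i$, an old edge can cease to be a head but cannot become one. We give each head a coordinate of $\mathbb R^{3k}$, which it keeps while it remains a head. New heads, of which there are at most $k$, receive distinct coordinates that were not in use in $T_{i-1}$.

For an edge $e$ of $T_i$, let $h_i(e)$ count the heads from the root down to and including $e$. Let $\sigma_i(e)$ be the coordinate of the last of these heads, and let $w_e$ be the length of $e$. For $s\in S_i$, define
$$\ell_s(g)=\sum_{e\text{ above }s}w_e\Big(2+\frac{g_{\sigma_i(e)}+1-2h_i(e)}{2k}\Big).$$

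The multiplier of $w_e$ lies in $[2-h_i(e)/k,\ 2-(h_i(e)-1)/k]\subseteq[1,2]$. If all heads down to an old edge $e$ remain heads, its multiplier is unchanged. Otherwise $h_i(e)<h_{i-1}(e)$, and the multiplier does not decrease for any $g$. This proves (a).

Let $\mu(e)$ be the mass below $e$. The triangle inequality gives
$$\|\bar\mu-\bar\mu'\|\le\sum_ew_e|\mu(e)-\mu'(e)|.\tag{1}$$
If both distributions are on $S_i$, their masses are constant along segments. The right side of (1) then equals $2k|\nabla\ell_\mu-\nabla\ell_{\mu'}|$, which proves (b).

For (c), fix a segment of $T_i$ that contains old edges. Let $w$ be their total length, and let $Q$ be the set of coordinates they had in $T_{i-1}$. Let $w'$ be the length of the segment's new edge, or $0$ if it has none. Because $\mu$ is supported on $\operatorname{par}(S_i)$, these old edges all carry the same $\mu$-mass $\alpha$. They also carry the same $\mu'$-mass $\alpha'$.

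Each segment of $T_{i-1}$ either disappears or lies inside one segment of $T_i$. Hence the sets $Q$ of different segments are disjoint, and the coordinates of $2k\nabla\ell_\mu$ in $Q$ sum to $w\alpha$. In $T_i$, the only coordinate of $Q$ in use belongs to this segment's head. So the coordinates of $2k\nabla\ell_{\mu'}$ in $Q$ sum to $(w+w')\alpha'$. Summing over segments,
$$\sum_{e\text{ old}}w_e|\mu(e)-\mu'(e)|\le2k|\nabla\ell_\mu-\nabla\ell_{\mu'}|+\sum_{e\text{ new}}w_e\mu'(e).$$
The last sum equals $\mathbb E_{\mu'}\|s-\operatorname{par}(s)\|$, and it is also the contribution of the new edges to (1). This proves (c). ∎

### C.2 The algorithm

Let $(g,\omega)$ be uniform on $\Omega=U\times[-1,1]^k$. The points of each list use distinct coordinates $\omega_s$ of $\omega$. ListChase maintains a set of active nodes, each with a *score*, which is an affine function on $\Omega$, and a *position* $y(s)\in X$. Initially the only active node is $x_0$, with score $0$ and position $x_0$. There are three kinds of step.

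- **Round.** After $t\ge1$ rounds of episode $i$, node $s\in S_i$ has position $y_t(s)$ from Lemma 6, and score
$$\ell_s(g)+4H(s)+(2+\omega_s)\,r_t(s)+b_t(s)/\beta.$$
- **Prune.** When $S_{i+1}$ arrives, keep only $\operatorname{par}(S_{i+1})$. Give each remaining node $s$ position $s$ and score $\ell_s(g)+4H(s)+4F_i(s)$.
- **Extend.** Then activate $S_{i+1}$ instead. Give each of its nodes $s$ position $s$ and score $\ell_s(g)+4H(s)$.

Let $\phi$ be the minimum active score. Let $\mu(s)$ be the probability that $s$ attains this minimum, with ties broken in a fixed order. The algorithm's position is $\sum_s\mu(s)y(s)$. Only the positions after round steps are played. By the triangle inequality, we may also charge for the moves in the other steps.

### C.3 Cost analysis

No step decreases $\phi$ at any point of $\Omega$. For rounds, this holds because $r_t$ and $b_t$ are nondecreasing. For pruning, it follows from $b_t\le\beta r_t$ and $r_t\le F_i$. For extension, it follows from Lemma 15(a). By the same bounds, $\phi\le4\Lambda$ at the end.

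Almost everywhere, $\nabla\phi$ is the gradient of the leading score. Therefore
$$\mathbb E\nabla\phi=\Big(\nabla\ell_\mu,\ \big(\mu(s)r(s)\big)_s\Big),$$
where $r(s)=r_t(s)$ after a round, and $r(s)=0$ after the other steps. In every state, $\|y(s)-s\|\le2r(s)$.

Consider one step, and use primes for the values after it. Let $\Gamma=\mathbb E\phi'-\mathbb E\phi$. Let $\Delta_g$ and $\Delta_\omega$ be the changes in the two parts of $\mathbb E\nabla\phi$, measured in $|\cdot|$ and $\ell^1$ respectively. Their sum is the change in the norm dual to $\Omega$. By telescoping and Lemma 14,
$$\sum\Gamma\le4\Lambda,\qquad\sum(\Delta_g+\Delta_\omega)\le4(N+k)\Lambda.\tag{2}$$

**Round.** Pointwise, $\phi'-\phi$ is at least the increase in the score of the new leader. So, writing $b$ for Local's cumulative cost,
$$\Gamma\ge\mathbb E_{\mu'}\big[r'-r+(b'-b)/\beta\big].$$
By convexity and Lemma 15(b), the hitting and movement cost of the step is at most
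$$\mathbb E_{\mu'}[b'-b]+\Big\|\sum_s(\mu'(s)-\mu(s))\,y(s)\Big\|\le\mathbb E_{\mu'}[b'-b]+D\Delta_g+2\sum_s|\mu'(s)-\mu(s)|\,r(s).$$
The last sum is at most $\Delta_\omega+\mathbb E_{\mu'}[r'-r]$. Since $\beta\ge2$, the step costs at most $\beta\Gamma+D\Delta_g+2\Delta_\omega$.

**Prune.** The movement is at most $2\sum_s\mu(s)r(s)+\|\bar\mu-\bar\mu'\|\le2\Delta_\omega+D\Delta_g$.

**Extend.** Comparing the new leader with its parent gives $\Gamma\ge\mathbb E_{\mu'}\|s-\operatorname{par}(s)\|$. By Lemma 15(c), the movement is at most $D\Delta_g+2\Gamma$.

Every step thus costs at most $\beta\Gamma+D(\Delta_g+\Delta_\omega)$. By (2), the total is at most $\big(4\beta+4D(N+k)\big)\Lambda=\kappa\Lambda$. ∎

## Appendix D: Proof of Theorem 9

### D.1 A potential for partly paid prices

For points $u_0,\dots,u_h$ with real values $w_0,\dots,w_h$, where $0\le h\le k$, define
$$G(u,w)=w_0+\sum_{i=1}^h3^{-i}E_i,\qquad E_i=\max_{l<i}\Big\{w_i-w_l-\tfrac13\|u_i-u_l\|\Big\}.$$
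For a function $W$, write $G(u,W)$ when $w_i=W(u_i)$. Let $\Psi(W)$ be the infimum of $G(u,W)$ over all tuples of at most $k+1$ points.

**Lemma 16.** *The functional $\Psi$ is monotone, $\Psi(W_0)\ge0$, and $\Psi(W)\le\inf W$. Moreover,*
$$\Psi(W_j')\ge\Psi(W_{j-1})+3^{-k}\pi_j.$$

*Proof.* We use two facts about $G$.

(i) Raising $w_i$ by $\delta\ge0$ raises $G$ by at least $\big(3^{-i}-\sum_{l=i+1}^h3^{-l}\big)\delta\ge3^{-k}\delta$.

(ii) Moving $u_i$ a distance $\delta$ while lowering $w_i$ by $\delta$ does not raise $G$. Indeed, term $i$ falls by at least $\frac23\,3^{-i}\delta$. The later terms together rise by at most $\frac43\delta\sum_{l>i}3^{-l}\le\frac23\,3^{-i}\delta$.

Monotonicity follows from (i). Using (ii) to move every point to $x_0$ gives $\Psi(W_0)\ge0$. Tuples with one point give $\Psi(W)\le\inf W$.

For the last claim, write $W=W_{j-1}$ and $W'=W'_j$, and fix a tuple $u$. If $W'(u_i)=W(u_i)+\pi_j$ for some $i$, then (i) and $W'\ge W$ give
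$$G(u,W')\ge\Psi(W)+3^{-k}\pi_j.$$
Otherwise, each $u_i$ has a point $s_i\in S_j$ with $W'(u_i)=W(s_i)+\|s_i-u_i\|$. Then (ii) gives $G(u,W')\ge G(s,W)$.

Delete from the tuple $s$, all at once, every entry of index $i\ge1$ with $E_i\ge0$. This does not raise $G$: each remaining $E_i$ is negative and can only decrease, and its weight can only increase. An entry that repeats an earlier point has $E_i\ge0$. So the remaining points are distinct, and there are at most $k$ of them.

We may therefore append any point $x$. Its term $E$ is at most $-\gamma(x)$, where
$$\gamma(x)=\min_{s\in S_j}\big[W(s)+\tfrac13\|s-x\|\big]-W(x).$$
Whenever $\gamma(x)\ge0$, this gives $\Psi(W)\le G(u,W')-3^{-k}\gamma(x)$. Such points exist, and the supremum of $\gamma$ is $P_j\ge\pi_j$. This proves the claim. ∎

### D.2 Proof of Lemma 8

The rented rounds of block $j$ cost at most $\min\{\xi_j,3^{-k}P_j\}=3^{-k}\pi_j$. Since $W_j\ge W_j'$, Lemma 16 gives
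$$\sum_{j\le J}3^{-k}\pi_j\le\Psi(W_J)\le\min W_J.$$
This proves part 1.

For part 2, let $U_0=W_0$. If block $j$ is not bought, let $U_j=U_{j-1}$. If it is bought, let
$$U_j(x)=\min_{s\in S_j}\big[U_{j-1}(s)+F_j(s)+\|s-x\|\big].$$
Then $\Lambda=\min U_J$. We prove $U_j\le6W_j$ by induction. Only bought blocks need an argument.

In a bought block $\pi_j=P_j$. By the definitions of $P_j$ and $W'_j$, every $y$ then has a point $s\in S_j$ with $W_j'(y)\ge W_{j-1}(s)+\frac13\|s-y\|$. Choose $y$ to attain $W_j(x)$. Since $F_j$ is nonnegative and 1-Lipschitz,
$$\begin{aligned}6W_j(x)&\ge U_{j-1}(s)+2\|s-y\|+F_j(y)+\|y-x\|\\&\ge U_{j-1}(s)+F_j(s)+\|s-x\|\ \ge\ U_j(x).\end{aligned}$$
This completes the induction. ∎

### D.3 The consistency bound

**A bound for every advice sequence.** Consider a move that rejoins ListChase after a stretch of rented rounds. Route it through the last position at which Sift followed ListChase, or through $x_0$ if there is none. Its length is at most the movement during the stretch plus ListChase's movement since that position.

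Sift's cost is therefore at most ListChase's cost plus twice the cost of the rented rounds. By Theorem 7 and Lemma 8,
$$\mathrm C_{\rm Sift}\le(6\kappa+2)\min W_J.\tag{3}$$
Let $\hat x_j$ be Sift's position just before block $j$. Sift pays at least $F_j(\hat x_j)$ in that block, and Lemma 6 gives $\xi_j\le\beta F_j(\hat x_j)$. Hence
$$\sum_j\xi_j\le\beta\,\mathrm C_{\rm Sift}.\tag{4}$$

We will need $\mathbb E\,\mathrm C_{\rm Sift}<\infty$. Suppose the cost before block $j$ is bounded uniformly over the advice. Then so are $\hat x_i$, $\xi_i$ and $\pi_i$ for $i\le j$. Since $W_j(x_0)\le\sum_{i\le j}(\pi_i+F_i(x_0))$, inequality (3) bounds the cost through block $j$ as well. By induction, $\mathrm C_{\rm Sift}$ is bounded.

**The probability of a miss.** Let $z_j$ be the reference's position just before block $j$. Let $c_j$ be its cost in that block plus the sum of the $\delta_t$ over the block. Put $C^*=\sum_jc_j=\mathrm C_{\rm Ref}+\sum_t\delta_t$.

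For $j\ge2$, let $\chi_j$ be the indicator of the event $\operatorname{dist}(z_j,S_j)>5c_{j-1}$, and let $\chi_1=0$. Let $\mathcal F_j$ be generated by the advice in blocks $1,\dots,j$.

In block $j-1$, every $a_t$ with $\|a_t-o_t\|\le\delta_t$ lies in $B(z_j,c_{j-1})$. Conditionally on $\mathcal F_{j-2}$, the number of such rounds stochastically dominates a binomial variable of mean $np\ge2m$. By Lemma 5 and the Chernoff bound,
$$\mathbb E[\chi_j\mid\mathcal F_{j-2}]\le q:=e^{-m/4}.\tag{5}$$

The position $\hat x_j$ depends on the advice only through $S_1,\dots,S_{j-1}$, which are $\mathcal F_{j-2}$-measurable. The instance is fixed, so $\xi_j$ is also $\mathcal F_{j-2}$-measurable. By $\pi_j\le3^k\xi_j$, (4) and (5),
$$\mathbb E\sum_j\pi_j\chi_j\le3^kq\,\beta\,\mathbb E\,\mathrm C_{\rm Sift}.\tag{6}$$

**A cheap path through the lists.** Set $v_0=v_1=x_0$. For $j\ge2$, let $v_j$ be a point of $S_j$ nearest to $z_j$ if $\chi_j=0$, and let $v_j=v_{j-1}$ otherwise. The errors $e_j=\|v_j-z_j\|$ satisfy $e_1=0$ and
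$$e_j\le5c_{j-1}+\chi_je_{j-1}.$$
Since $e_{j-1}$ is $\mathcal F_{j-2}$-measurable, (5) gives $\mathbb E\sum_je_j\le5C^*/(1-q)\le6C^*$.

We have $v_j\in S_1\cup\dots\cup S_j$, and $v_j\in S_j$ when $\chi_j=0$. The update rule therefore gives
$$W_j(v_j)\le W_{j-1}(v_{j-1})+\|v_j-v_{j-1}\|+F_j(v_j)+\pi_j\chi_j.$$
Here $F_j(v_j)\le c_j+e_j$, and $\|v_j-v_{j-1}\|\le e_{j-1}+c_{j-1}+e_j$ for $j\ge2$. Summing over blocks,
$$\min W_J\le2C^*+3\sum_je_j+\sum_j\pi_j\chi_j.$$
Taking expectations and applying (3) and (6), we obtain
$$\mathbb E\,\mathrm C_{\rm Sift}\le20(6\kappa+2)\,C^*+(6\kappa+2)\,\beta\,3^kq\ \mathbb E\,\mathrm C_{\rm Sift}.\tag{7}$$

**The parameters.** We have $k\ge2$ and $n=50k^2$. In both settings, $\beta\le200k^2$ and $6\kappa+2\le5000k^2$. The last coefficient in (7) is thus at most
$$10^6\,k^4\,3^k\,e^{-12.5k}<\tfrac12.$$
Hence $\mathbb E\,\mathrm C_{\rm Sift}\le40(6\kappa+2)C^*$. Finally, $\kappa=O(k)$ in Hilbert space, $\kappa=O(k^2)$ in general, and $k\le3/p$. ∎

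## Appendix E: Proofs for Section 4.4

**Proof of Theorem 10.** For $p=1$, follow the advice. For $27/28\le p<1$, combine Proposition 3 with part 1 of Theorem 4.

For smaller $p$ we have $\sqrt{1-p}=\Theta(1)$. Part 1 of Theorem 4 then shows that $\rho_X(p)-1=\Theta(\rho_X(p))$, so parts 2 and 3 give the lower bounds. Theorem 9 gives the upper bounds in terms of $p$.

The upper bound in terms of $d$ is the theorem of Sellke (2020) that CFC with real-valued costs has a $(d+1)$-competitive algorithm in any $d$-dimensional normed space. To allow infinite values, run it on the functions $x\mapsto\min_y\{f_t(y)+2\|x-y\|\}$, which are at most $f_t$. Replacing each decision by a minimizing $y$ gives a trajectory for the original instance of no greater cost. ∎

**Proof of Corollary 11.** Take the meta-algorithm Interp of Christianson et al. (2022) with $\epsilon=1$ and $\gamma=\delta=1/4$. In every normed space, its cost is at most $4$ times that of its first input and at most $61$ times that of its second. Apply it to Sift and the $C$-competitive algorithm. Both bounds hold for every advice sequence, and we take expectations in the first. ∎

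**Proof of Corollary 12.** Let $X$ be the space of finitely supported signed measures of total mass zero on the metric space, with the norm
$$\|\nu\|=\sup\Big\{\int\varphi\,d\nu:\ \varphi\text{ is 1-Lipschitz}\Big\}.$$
Write $\mathbf 1_x$ for the unit mass at $x$, and represent a distribution $\mu$ by $\mu-\mathbf 1_{x_0}$. By Kantorovich duality, the distance between two distributions is their transport distance.

Replace $f_t$ by the convex lower semicontinuous function
$$\nu\mapsto\sup\Big\{\int\varphi\,d(\nu+\mathbf 1_{x_0}):\ \varphi\le f_t,\ \varphi\text{ Lipschitz}\Big\}.$$
It equals $\int f_t\,d\mu$ when $\nu$ represents a distribution $\mu$, and is infinite otherwise. Replacing the advice and the reference by point masses preserves both reliability and $\mathrm C_{\rm Ref}$.

Run the deterministic algorithm of Theorem 10 in $X$. Sample from the distributions it outputs, coupling consecutive ones optimally. The expected cost is unchanged, which proves the upper bound.

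For tightness, use part 1 of Theorem 4 on the real line, together with Theorem 13(a) and uniformly random advice as in Appendix A.2. ∎
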